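# Optimal Risk Certificates for Contrastive Learning with Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive losses are computed over batches, so their terms are dependent. For the SimCLR loss, van Elst and Ghoshdastidar showed that this dependence costs only a temperature-dependent constant in a PAC-Bayesian risk certificate. They proposed extensions to Barlow Twins and to networks such as ResNet-50, both of which use batch normalization. We determine how far such extensions can go. For $n$ positive pairs in batches of size $m$, and encoders with $D$ normalization layers, $W$ normalized channels and Lipschitz gain $\Lambda$, the optimal effective sample size is of order
$$\frac{n}{\min\{m,\ \Lambda^2\sqrt m,\ \Lambda^2(D+\sqrt W)\}}$$
at every fixed temperature. The lower bound applies to every certification procedure. Even with one non-expansive normalization layer, the best rate that is uniform in width and batch size is $n^{-1/4}$. For Barlow Twins with stabilizer $\varepsilon$, the optimal effective sample size is of order $n/\min\{m,1/\varepsilon\}$.

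## 1 Introduction

Much of modern representation learning is done without labels. An encoder is trained to give similar embeddings to two augmented views of the same instance, and the rest of the batch is used to prevent collapse. SimCLR [2] uses the other instances as negative samples, while Barlow Twins [3] uses them to decorrelate features. A risk certificate is a high-probability upper bound on the resulting population loss, computed from the sample.

Generalization bounds for contrastive learning were obtained through Rademacher complexity by Arora et al. [4], through PAC-Bayes theory by Nozawa et al. [5], and through covering numbers by Lei et al. [6]. Recent refinements include [7, 8]. For a loss computed over batches, one can always treat each batch as one observation, at the price of replacing $n$ by $n/m$. Van Elst and Ghoshdastidar [1] removed this factor $m$ for SimCLR by a bounded difference argument. Wasserer et al. [9] subsequently derived PAC-Bayes bounds for joint-embedding losses.

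The argument of [1] needs the encoder to process each view separately. Batch normalization [10] violates this condition, and its leakage of information within a batch is a known practical concern [2, 11]. Lemire Paquin et al. [12] treat it in a PAC-Bayes analysis by fixing the statistics and folding them into the weights. Soleymani et al. [13] show that normalization can make Lipschitz constants grow exponentially with depth. We know of no previous result that determines its statistical cost, even when the Lipschitz constant is controlled.

| Setting | Effective sample size | Source |
|---|---|---|
| Any bounded batch loss | at least $n/m$ | bound over i.i.d. batches |
| SimCLR, no normalization | at least $n$ | [1, Theorem 3] |
| SimCLR, gain $1$ | exactly $n/\min\{\sqrt m,\,D+\sqrt W\}$ | Theorems 1, 2 |
| SimCLR, one channel, gain $\sqrt m$ | exactly $n/m$ | Theorems 1, 2 |
| Barlow Twins | exactly $n/\min\{m,1/\varepsilon\}$ | Theorem 3 |

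*Table 1: An effective sample size $n'$ means that the certificate exceeds the loss by order $\sqrt{K/n'}$ at complexity $K\le n/m$. Factors depending on the temperature or the loss range are omitted. The theorems also cover $K>n/m$.*

### Motivation and contributions in this work

The discussion in [1] suggests that its methods carry over to Barlow Twins, and it names ResNet-50 as a target. We ask how much of the factor $m$ can still be saved in these settings, and we answer with matching upper and lower bounds.

The upper bound has two ingredients. First, errors in the batch statistics accumulate across layers in squared norm. Second, Marton's coupling [14] controls quadratic forms in the set of modified samples. A related second-order refinement of the convex distance is due to Talagrand [15].

The lower bound uses one deep and one wide network. The wide one realizes, inside a normalization layer, the classical example of a non-convex Lipschitz function on the cube with fourth-root fluctuations [16].

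Section 2 fixes the setting, Section 3 states and proves the results, and Section 4 discusses their scope. Appendix A gives a separate counterexample, without normalization, to the PAC-Bayes-kl certificate for the zero-one risk in [1].

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and all spaces are standard Borel.

### 2.1 SimCLR with batch normalization

**Data distribution.** Positive pairs $z_i=(x_i,x_i^+)\in\mathcal X^2$ are i.i.d. with law $\mathcal S$. As in [1], the two views need not be conditionally independent given their instance. The dataset $S$ consists of $n/m$ batches of $m\ge2$ pairs.

**Representation function.** For a finite array of reals $u$, let $\bar u$, $\sigma(u)$ and $\|u\|$ be its mean, standard deviation and root mean square. For $\varepsilon>0$, put
$$r(s)=(1+s^2/\varepsilon)^{-1/2},\qquad \mathrm{BN}_\varepsilon(u)=r(\sigma(u))\,(u-\bar u).$$
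The usual operation with scale $\gamma$ is $(\gamma/\sqrt\varepsilon)\,\mathrm{BN}_\varepsilon$ plus a bias. We absorb this affine map into the next layer.

A normalization layer $\mathcal N_\ell$ applies $\mathrm{BN}_\varepsilon$ to some coordinates, called its channels, across all views in the batch. The other coordinates pass through unchanged, which permits skip connections. An encoder is a composition
$$f=\phi_D\circ\mathcal N_D\circ\cdots\circ\phi_1\circ\mathcal N_1\circ\phi_0,$$
where each $\phi_\ell$ acts on single views and the output lies on a Euclidean unit sphere. Suppose that the range of $\phi_0$ has diameter at most $\Lambda_0>0$, and that $\phi_\ell$ is $\Lambda_\ell$-Lipschitz with $\Lambda_\ell>0$. We call $\prod_\ell\Lambda_\ell$ the *gain*.

For $1\le D\le W$ and $\Lambda\ge1$, let $\mathcal F(D,W,\Lambda)$ be the class of encoders with at most $D$ normalization layers, at most $W$ channels in total, and gain at most $\Lambda$.

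For $a>0$ we have $\mathrm{BN}_\varepsilon(au)=a\,\mathrm{BN}_{\varepsilon/a^2}(u)$. Hence the class does not depend on $\varepsilon$, and each layer may be given its own $\varepsilon$.

**Contrastive loss.** Let $F_f(z)$ be the SimCLR loss of [1] on a batch $z$, at temperature $\tau$. It is the average over the $2m$ anchors of
$$-\log\frac{e^{y^\top y^+/\tau}}{e^{y^\top y^+/\tau}+\sum_{y'}e^{y^\top y'/\tau}},$$
where $y$, $y^+$ and $y'$ are the embeddings of the anchor, its partner and its negatives. The negatives of $x_i$ are the $x_j$, and those of $x_i^+$ are the $x_j^+$, for $j\ne i$. We write $L(f)=\mathbb E F_f$, and $\widehat L_S(f)$ for the average of $F_f$ over the batches of $S$.

### 2.2 PAC-Bayes theory

**Notation.** For a data-free prior $P$ and a posterior $Q$ on encoders, $L(Q)$ and $\widehat L_S(Q)$ denote averages over $f\sim Q$. The complexity at confidence level $1-\delta$ is
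$$K=\mathrm{KL}(Q\|P)+\log(e/\delta).$$

**Change of measure.** We use the Gibbs variational formula
$$\log\mathbb E_\pi e^X=\sup_\nu\{\mathbb E_\nu X-\mathrm{KL}(\nu\|\pi)\}$$
for bounded $X$. With Markov's inequality, it gives the basic PAC-Bayes inequality. If $\mathbb E_Se^{Y(f,S)}\le1$ for every $f$, then with probability at least $1-\delta$,
$$\mathbb E_{f\sim Q}Y(f,S)\le\mathrm{KL}(Q\|P)+\log(1/\delta)\quad\text{for all }Q.\tag{1}$$

**General certificates.** A *valid certificate* for encoders $f_1,\dots,f_N$ is any function $\mathrm{Cert}(S,j)$ such that, for every data distribution,
$$\mathbb P\big(L(f_j)\le\mathrm{Cert}(S,j)\text{ for all }j\big)\ge1-\delta.$$
It may rebatch the data, estimate variances or inspect the weights.

We say that $f_1,\dots,f_N$ *force slack* $g$ if, for every valid certificate, there are a data distribution and an index $j$ with
$$\mathbb P\big(\mathrm{Cert}(S,j)\ge L(f_j)+g\big)\ge\tfrac12.$$
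Every PAC-Bayes bound gives a valid certificate, by taking the uniform prior and point-mass posteriors. In that case $K=\log(eN/\delta)$.

## 3 Risk Certificates under Batch Normalization

The rate depends on the complexity per batch, $k=mK/n$. Define
$$\omega(k)=\min\left\{1,\ \Lambda\Big(\frac km\Big)^{1/4},\ \Lambda\sqrt{\frac{Dk+\sqrt{Wk}}m}\right\}$$
and
$$\Delta(k)=\begin{cases}\sqrt k\,\omega(1),&k\le1,\\ \omega(k),&k\ge1.\end{cases}\tag{2}$$
In particular, for $K\le n/m$,
$$\Delta(mK/n)=\sqrt{\min\{m,\ \Lambda^2\sqrt m,\ \Lambda^2(D+\sqrt W)\}\,\frac Kn}.$$

### 3.1 Risk Certificate for the SimCLR Loss

**Theorem 1 (upper bound).** *Let $G=(3+e^{2/\tau})/\tau$, and let $P$ be a prior on $\mathcal F(D,W,\Lambda)$. With probability at least $1-\delta$, for all $Q$,*
$$|L(Q)-\widehat L_S(Q)|\le C\,G\,\Delta(mK/n).$$

**Remark 1.** Lipschitz continuity shows that replacing one pair changes $F_f$ by at most $G\Lambda/\sqrt m$. McDiarmid's inequality then gives only $G\Lambda\sqrt{mK/n}$, which is no better than the bound over i.i.d. batches.

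We prove the theorem through five lemmas. After rescaling, we may assume that $\phi_0$ has range of diameter at most $1$, that the last map is $\Lambda$-Lipschitz, and that the other maps are $1$-Lipschitz.

The first lemma compares normalization by incorrect statistics with normalization by correct ones. The coefficient $1$ on $\|u-u'\|^2$ will determine the dependence on depth.

**Lemma 1 (one channel).** *For arrays $u,u'$ of equal length, $\mu\in\mathbb R$ and $s\ge0$,*
$$\|r(s)(u-\mu)-\mathrm{BN}_\varepsilon(u')\|^2\le\|u-u'\|^2+(\mu-\bar u)^2+(s-\sigma(u))^2.$$
*In particular, $\mathrm{BN}_\varepsilon$ is non-expansive.*

*Proof.* Write $\sigma=\sigma(u)$, $\sigma'=\sigma(u')$ and $E=\sigma\sigma'-\langle u-\bar u,u'-\bar u'\rangle\ge0$. The left side equals
$$r(s)^2(\mu-\bar u)^2+\big(r(s)\sigma-r(\sigma')\sigma'\big)^2+2r(s)r(\sigma')E.$$
Also $\|u-u'\|^2\ge(\sigma-\sigma')^2+2E$. Since $r\le1$, it suffices to bound the middle term by $(\sigma-\sigma')^2+(\sigma-s)^2$. Set
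$$\vartheta=r(s)\cdot\frac{\sigma'}{\sqrt{\varepsilon+\sigma'^2}}\cdot\frac{s+\sigma'}{\sqrt{\varepsilon+s^2}+\sqrt{\varepsilon+\sigma'^2}}\in[0,r(s)].$$
Then $\sigma'(r(s)-r(\sigma'))=\vartheta(\sigma'-s)$, so
$$r(s)\sigma-r(\sigma')\sigma'=(r(s)-\vartheta)(\sigma-\sigma')+\vartheta(\sigma-s).$$
The two coefficients are nonnegative and sum to at most $1$, which proves the claim. ∎

For $U\subseteq[m]$, let $h_U(z)$ be the output of the last normalization layer when the encoder is run only on the pairs in $U$. Put $h=h_{[m]}$. Let $\|\cdot\|_U$ be the root mean square of Euclidean norms over the views indexed by $U$.

**Lemma 2 (deleting pairs).** *For each batch $z$, there is a positive semidefinite $m\times m$ matrix $M(z)$ with nonnegative entries, $\|M(z)\|_{\rm op}\le2D$ and $\operatorname{tr}M(z)\le2W$, such that*
$$\|h(z)-h_U(z)\|_U^2\le\frac{11}m\,\mathbf 1_V^\top M(z)\mathbf 1_V$$
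*whenever $|V|\le m/2$ and $U=[m]\setminus V$.*

*Proof.* Within one run, a normalization layer applies the same $1$-Lipschitz affine map to every view. Thus the activations at every layer have diameter at most $1$.

Fix a layer $\ell$ with $w_\ell$ channels. Let $u_a$ be the input to channel $a$ in the full run, translated to have mean zero. Define
$$g_{ia}=\tfrac12\big(u_a(x_i)^2+u_a(x_i^+)^2\big),\qquad \sigma_a^2=\frac1m\sum_i g_{ia}.$$
The diameter bound gives $\sum_ag_{ia}\le1$, and hence $\sum_a\sigma_a^2\le1$. Channels with $\sigma_a=0$ contribute nothing below and are omitted.

Put $q=|V|/m$ and $q_a=\sum_{i\in V}g_{ia}/(m\sigma_a^2)$. Let $\mu_a'$ and $\sigma_a'$ be the mean and standard deviation of $u_a$ restricted to $U$. The vector $\mu'$ is $q$ times the difference between the means on $U$ and on $V$, so $\sum_a\mu_a'^2\le q^2$. Moreover,
$$\sigma_a'^2+\mu_a'^2=\sigma_a^2\,\frac{1-q_a}{1-q}.$$
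Using $|\sqrt x-1|\le|x-1|$ and $q\le1/2$, we get $|\sigma_a'-\sigma_a|\le|\mu_a'|+2\sigma_a|q-q_a|$. Therefore
$$\sum_a\big[\mu_a'^2+(\sigma_a'-\sigma_a)^2\big]\le11q^2+8\sum_a\sigma_a^2q_a^2\le\frac{11}m\mathbf 1_V^\top M_\ell\mathbf 1_V,\tag{3}$$
where, with $g_a=(g_{ia})_i$,
$$M_\ell=\frac{\mathbf 1\mathbf 1^\top}m+\sum_a\frac{g_ag_a^\top}{m\sigma_a^2}.$$
This matrix is positive semidefinite and has nonnegative entries. Its row sums are at most $2$, so its operator norm is at most $2$. Its trace is at most $1+w_\ell$.

Now compare the two runs on $U$. They agree after $\phi_0$, and the intermediate maps do not increase their distance. By Lemma 1, layer $\ell$ increases their squared distance by at most (3). The matrix $M=\sum_\ell M_\ell$ has the stated properties. ∎

A pair with a large diagonal entry in $M$ is cheaper to replace than to delete. Treating such pairs separately gives $D+\sqrt W$ instead of $D+\sqrt{DW}$ in the final bound.

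Let $d_f(z,z')$ be the average Euclidean distance between the $2m$ corresponding embeddings of two batches.

**Lemma 3 (replacing pairs).** *For each batch $z$, there is a positive semidefinite matrix $A(z)$ with $\|A(z)\|_{\rm op}\le2D$ and $\sum_iA_{ii}(z)^2\le2W$, with the following property. If $z$ and $z'$ agree outside $T$, then*
$$d_f(z,z')\le\min\left\{2,\ \Lambda\sqrt{\frac{|T|}m},\ \frac{4|T|}m+\Lambda\sqrt{\frac{33}m\mathbf 1_T^\top\big(A(z)+A(z')\big)\mathbf 1_T}\right\}.$$

*Proof.* The first bound holds because embeddings are unit vectors. Non-expansiveness gives, for every nonempty $U$,
$$\|h_U(z)-h_U(z')\|_U^2\le|T\cap U|/|U|.\tag{4}$$
Taking $U=[m]$ proves the second bound.

Let $H(z)=\{i:M_{ii}(z)>1\}$. Define $A(z)$ to be block diagonal, equal to the identity on $H(z)$ and to $M(z)$ on its complement. Then $\|A\|_{\rm op}\le2D$. Also $A_{ii}=\min\{1,M_{ii}\}$, so $\sum_iA_{ii}^2\le\operatorname{tr}M\le2W$.

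The third bound is trivial if $|T|>m/2$. Otherwise, put $V=T\setminus(H(z)\cup H(z'))$ and $U=[m]\setminus V$. Pass from $h(z)$ to $h_U(z)$, then to $h_U(z')$, and then to $h(z')$. Lemma 2 and (4) give
$$\|h(z)-h(z')\|_U^2\le\frac3m\Big[11\,\mathbf 1_V^\top\big(M(z)+M(z')\big)\mathbf 1_V+2|T\cap H(z)|+2|T\cap H(z')|\Big].$$
Since $M$ has nonnegative entries, the right side is at most $\frac{33}m\mathbf 1_T^\top(A(z)+A(z'))\mathbf 1_T$. Finally,
$$d_f(z,z')\le\Lambda\|h(z)-h(z')\|_U+2|V|/m.\qquad∎$$

The next lemma uses the coupling of Marton [14]. Part (i) is classical, and part (ii) is the extension we need.

**Lemma 4 (quadratic coupling inequality).** *Let $\mathrm{KL}(\nu\|\mathcal S^m)=k<\infty$. There is a coupling of $Z\sim\nu$ and $Z'\sim\mathcal S^m$ such that $I=(\mathbb I_{\{Z_i\ne Z_i'\}})_i$ satisfies the following, both for $Y=Z$ and for $Y=Z'$.*

*(i) For every vector-valued function $v$, $\mathbb E\,v(Y)^\top I\le\sqrt{2k}\,\sup_z|v(z)|$.*

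*(ii) If each $A(z)$ is positive semidefinite, with $\|A(z)\|_{\rm op}\le a$ and $\sum_iA_{ii}(z)^2\le b$, then*
$$\mathbb E\,I^\top A(Y)I\le4ak+2\sqrt{2bk}.$$

*Proof.* Let $\varrho_i(\cdot\mid Z_{<i})$ be the conditional density of $Z_i$ with respect to $\mathcal S$. Draw $(Z_i,Z_i')$ successively from the maximal coupling of this conditional law and $\mathcal S$. The $i$th coupling depends on the past only through $Z_{<i}$. Factoring it through its first marginal, or through its second, gives
$$p_i:=\mathbb P(I_i=1\mid Z,Z'_{<i})=\big(1-1/\varrho_i(Z_i\mid Z_{<i})\big)_+,$$
$$p_i':=\mathbb P(I_i=1\mid Z',Z_{<i})=\big(1-\varrho_i(Z_i'\mid Z_{<i})\big)_+.$$
Taylor's formula gives
$$x(1-1/x)_+^2+(1-x)_+^2=\frac{(x-1)^2}{\max\{x,1\}}\le2(x\log x-x+1).$$
Integrating and using the chain rule for relative entropy, we obtain $\mathbb E|p|^2+\mathbb E|p'|^2\le2k$.

Take $Y=Z$. Then $\mathbb E\,v(Z)^\top I=\mathbb E\,v(Z)^\top p$, and Cauchy–Schwarz proves (i).

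The variables $I_i-p_i$ are martingale differences for the filtration $\sigma(Z,Z'_{\le i})$, and $A(Z)$ is known at time zero. Hence the off-diagonal terms vanish in expectation, and
$$\mathbb E(I-p)^\top A(I-p)\le\mathbb E\sum_iA_{ii}p_i\le\sqrt{2bk}.$$
Also $\mathbb E\,p^\top Ap\le2ak$. Part (ii) follows from $I^\top AI\le2p^\top Ap+2(I-p)^\top A(I-p)$.

For $Y=Z'$, use $p'$ and the filtration $\sigma(Z',Z_{\le i})$. ∎

**Lemma 5 (from one batch to a certificate).** *Let $\omega$ be any nondecreasing function such that $\omega(k)/\sqrt k$ is positive and nonincreasing on $(0,\infty)$, and define $\Delta$ by (2). Suppose that the bounded batch losses $F_f$ satisfy*
$$|\mathbb E_\nu F_f-L(f)|\le A_0\,\omega\big(\mathrm{KL}(\nu\|\mathcal S^m)\big)$$
*for all $f$ and all $\nu$ of finite divergence. Then, with probability at least $1-\delta$, every $Q$ satisfies*
$$|L(Q)-\widehat L_S(Q)|\le9A_0\Delta(mK/n).$$

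*Proof.* Fix $K_0>0$. Put $k=mK_0/n$, $k_+=\max\{k,1\}$, $\lambda=\sqrt{k/k_+}$ and
$$X=\frac{k_+(F_f-L(f))}{A_0\,\omega(k_+)}.$$
Since $\omega(x)\le\omega(k_+)(1+x/k_+)$, the variational formula gives $\log\mathbb Ee^{\pm X}\le k_+$.

We claim that $\log\mathbb Ee^{\pm\lambda X}\le4k$. For $k\ge1$ this is immediate. For $k<1$ it follows from $\mathbb EX=0$ and
$$e^{\lambda x}\le1+\lambda x+\lambda^2(e^x+e^{-x}-2).$$

Multiply these moment bounds over the $n/m$ independent batches and apply (1). For each sign, with probability at least $1-\delta'$,
$$\pm(L(Q)-\widehat L_S(Q))\le5A_0\Delta(mK_0/n)$$
for all $Q$ with $\mathrm{KL}(Q\|P)+\log(1/\delta')\le K_0$.

Take a union bound over both signs and all integers $j\ge1$, with $\delta'=\delta2^{-j-1}$ and $K_0=3j+\log(1/\delta)$. For a given $Q$, choose $j=\lfloor\mathrm{KL}(Q\|P)\rfloor+1$, so that $K_0\le3K$. The result follows because $\Delta$ is nondecreasing and $\Delta(3x)\le\sqrt3\Delta(x)$. ∎

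*Proof of Theorem 1.* Consider the sum of the $2m$ anchor losses as a function of embeddings in the unit ball. Every softmax weight is at most $e^{2/\tau}/m$. The gradient with respect to one embedding therefore has three contributions, of norms at most $2/\tau$ as an anchor, $1/\tau$ as a positive, and $e^{2/\tau}/\tau$ as a negative. Thus
$$|F_f(z)-F_f(z')|\le G\,d_f(z,z').$$

Under the coupling of Lemma 4, the set $T$ of disagreements satisfies $\mathbb E|T|\le\sqrt{2mk}$ and
$$\mathbb E\,\mathbf 1_T^\top\big(A(Z)+A(Z')\big)\mathbf 1_T\le16Dk+8\sqrt{Wk}.$$
Lemma 3 and Jensen's inequality give $\mathbb E\,d_f(Z,Z')\le29\,\omega(k)$. Apply Lemma 5 with $A_0=29G$. ∎

### 3.2 Lower Bound for All Certificates

**Theorem 2 (lower bound).** *Let $N\ge1$, $\delta\le1/16$ and $K=\log(eN/\delta)$. For all $m,n,D,W,\Lambda$ as above, there are a finite input space and encoders $f_1,\dots,f_N\in\mathcal F(D,W,\Lambda)$, with values on the unit circle, that force slack*
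$$\frac c\tau\,\Delta(mK/n).$$

**Remark 2.** We always have $\Delta(mK/n)\le\Lambda(K/n)^{1/4}$, with equality when $D=\Lambda=1$ and $W=m=n\ge K$. Thus the best rate that is uniform in width and batch size has exponent $1/4$.

**Remark 3.** Theorem 3 of [1] cannot be extended to these encoders by changing its temperature-dependent constant. Take $D=\Lambda=1$, $W=m$, $n=m^2$ and $N=\lceil e^m\rceil$. By Chebyshev's inequality over the $m$ batches, that bound is at most $L(f_j)+O(m^{-1/2})$ with probability at least $3/4$, for each fixed $j$. Theorem 2 forces slack of order $m^{-1/4}$.

All our constructions use the following distributions. An instance has a type $t\in\{0,1,\dots,w\}$. It equals $0$ with probability $1-p$, and otherwise it is uniform on $[w]$. Its views are $(t,\xi)$ and $(t,-\xi)$, where $\xi$ is an independent uniform sign. Write $L_p$ for the population loss.

Call $f$ *$(g,\chi)$-sensitive* if there are $0<p_0<p_1<1$ such that
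$$L_{p_1}(f)-L_{p_0}(f)\ge g,\qquad (p_1-p_0)^2\le\chi\,p(1-p)\ \text{ for all }p\in[p_0,p_1].$$
A standard second-moment testing argument turns sensitivity into a lower bound.

**Lemma 6 (sensitivity forces slack).** *Let $N,\delta,K$ be as in Theorem 2. For any batch loss, $N$ copies of a $(g,\chi)$-sensitive encoder, reading different input coordinates, force slack $\frac g5\min\{1,\sqrt{K/(n\chi)}\}$.*

*Proof.* Divide $[p_0,p_1]$ into $J=\lceil\sqrt{6n\chi/K}\,\rceil$ equal intervals. One of them, $[p,p']$, satisfies $L_{p'}(f)-L_p(f)\ge g/J$. The $\chi^2$ divergence of the first type distribution from the second is
$$\frac{(p-p')^2}{p'(1-p')}\le\frac K{6n}.$$

Let an instance consist of $N$ independent types, and let $f_j$ apply $f$ to $(t_j,\xi)$. Under $\mathbb P_0$, all types have parameter $p'$. Under $\mathbb P_j$, the $j$th has parameter $p$ instead.

The likelihood ratios $d\mathbb P_j/d\mathbb P_0$ of the dataset are independent under $\mathbb P_0$. They have mean $1$ and second moment at most $e^{K/6}$. Their average therefore has second moment at most
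$$1+e^{K/6}/N\le1+1/(8\delta).$$
Here we used $K\le6\log(N/(8\delta))$, which holds for $\delta\le1/16$.

Let $E$ be the event that $\mathrm{Cert}(S,j)<L_{p'}(f)$ for some $j$. Validity gives $\mathbb P_0(E)\le\delta$. By Cauchy–Schwarz,
$$\frac1N\sum_j\mathbb P_j(E)\le\sqrt{\delta+1/8}\le\frac12.$$
So for some $j$, with $\mathbb P_j$-probability at least $1/2$, the certificate exceeds $L(f_j)=L_p(f)$ by at least $g/J$. This is at least the stated slack. ∎

We next reduce sensitivity to a geometric condition. A *trunk* is a network as in Section 2.1 whose output need not lie on a sphere. We require that $\phi_0$ has range of diameter at most $4$, that the other maps are $1$-Lipschitz, and that one output coordinate equals $\xi$. We allow $\varepsilon=\infty$, which means centering only.

A trunk has *separation $s$* for $p_0,p_1$ if there are sets of batches $\mathcal B_0,\mathcal B_1$ such that:

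- $\mathcal B_i$ has probability at least $0.999$ under $p_i$;
- every output vector on a batch in $\mathcal B_0$ is at distance at least $s$ from every output vector on a batch in $\mathcal B_1$.

**Lemma 7 (separation changes the loss).** *A trunk with separation $s$ yields an encoder $f$ of gain at most $\Lambda$, with the same numbers of layers and channels, such that*
$$L_{p_1}(f)-L_{p_0}(f)\ge\frac{\min\{1,\Lambda s\}}{400\,\tau}.$$

*Proof.* Let $O$ be the set of output vectors on $\mathcal B_0$. Put $\theta_0=1/12$, $\beta=\theta_0\min\{1,\Lambda s\}$ and
$$\theta(y)=\theta_0+\min\{\beta,\ \theta_0\Lambda\operatorname{dist}(y,O)\}.$$
Map $y$ to the point of the circle with angle $\xi(y)\theta(y)$, where $\xi(y)$ is the sign coordinate clipped to $[-1,1]$. This map is $3\theta_0\Lambda$-Lipschitz, so the gain is at most $\Lambda$.

If all views use the same value $\theta$, the loss averaged over signs is
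$$\psi(\theta)=\mathbb E\log\big(m+Y(e^a-1)\big),\qquad a=\frac{1-\cos2\theta}\tau,\quad Y\sim\mathrm{Bin}(m-1,\tfrac12).$$
Its derivative in $a$ is at least $\mathbb EY/m\ge1/4$. Hence $\psi'\ge1/(24\tau)$ on $[\theta_0,2\theta_0]$.

All views use $\theta_0$ on $\mathcal B_0$, and all use $\theta_0+\beta$ on $\mathcal B_1$. On any batch, each embedding is within $\beta$ of its position under either constant choice. Such a displacement changes the loss by at most $4\beta/\tau$. Therefore
$$L_{p_1}(f)-L_{p_0}(f)\ge\frac\beta\tau\Big(\frac1{24}-0.008\Big)\ge\frac{\min\{1,\Lambda s\}}{360\,\tau}.$$

Finally, replace each $\varepsilon=\infty$ by a large finite value. There are finitely many batches, so by continuity both losses change arbitrarily little. ∎

**Lemma 8 (extremal networks).** *For every $k\ge1$, the class $\mathcal F(D,W,\Lambda)$ contains a $(c\,\omega(k)/\tau,\ Ck/m)$-sensitive encoder.*

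*Proof.* We construct three trunks and apply Lemma 7.

*One channel.* Suppose $200\sqrt{k/m}>1/4$. Take $w=1$, $p_0=1/4000$ and $p_1=1-p_0$, so that $\chi\le C\le C'k/m$. Start from $(\xi,t,t)$ and center the last coordinate, obtaining $(\xi,t,t-\bar t)$. By Markov's inequality, we may take $\mathcal B_0=\{\bar t\le1/4\}$ and $\mathcal B_1=\{\bar t\ge3/4\}$. The separation is at least $1/2$, which settles this case.

From now on, assume $\rho:=200\sqrt{k/m}\le1/4$.

*A deep network.* Take $w=1$, $b=2t-1$, $p_0=\frac12-\frac\rho4$ and $p_1=\frac12+\frac\rho4$. Then $\chi\le Ck/m$. Let $\mathcal B_0$ and $\mathcal B_1$ be the events that $\bar b$ is within $\rho/4$ of $-\rho/2$ and of $\rho/2$, respectively. By Chebyshev's inequality, each fails with probability at most $16/(m\rho^2)<0.001$.

For $a>0$, consider the map
$$a(b-x)\longmapsto\big(a(1-2\rho)b,\ ax\big),\qquad b\in\{\pm1\},\ |x|\le\rho.$$
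It preserves distances between points with the same $b$. For opposite signs, the input distance is at least $a(2-2\rho)$, and the output distance is at most $a(2-4\rho)+2a\rho$. It is therefore $1$-Lipschitz. Extend it to $\mathbb R$ linearly between the two intervals and by constants outside them.

Put $a_\ell=(1-2\rho)^{\ell-1}$ and $D'=\min\{D,\lfloor1/(4\rho)\rfloor\}$. Start from $(\xi,b)$. At step $\ell\le D'$, center the working coordinate $a_\ell b$ and apply the map above with $a=a_\ell$. On $\mathcal B_0\cup\mathcal B_1$, this produces a new working coordinate $a_{\ell+1}b$ and a stored coordinate $a_\ell\bar b$.

Since $a_\ell\ge1/2$, each stored coordinate differs by at least $\rho/4$ between the two sets of batches. With $D'$ layers and $D'$ channels, we obtain separation
$$\frac{\rho\sqrt{D'}}4\ge c\,s_1,\qquad s_1:=\min\Big\{(k/m)^{1/4},\sqrt{Dk/m}\Big\}.$$

*A wide network.* Take $w=\min\{W,m\}$, and suppose that $\rho':=600\sqrt{k/w}\le1$. Put $p_0=w/(4m)$ and $p_1=(1+\rho')p_0$. Again $\chi\le Ck/m$.

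Let $Y$ count the distinct nonzero types in the batch. On $[p_0,p_1]$,
$$\frac d{dp}\mathbb E_pY=m(1-p/w)^{m-1}\ge m/2,$$
so the two means differ by at least $\rho'w/8$. The indicators that different types occur are negatively correlated, because $(1-2p/w)^m\le(1-p/w)^{2m}$. Thus $\operatorname{Var}Y\le w/4$.

Let $\mathcal B_i=\{|Y-\mathbb E_{p_i}Y|\le\rho'w/32\}$. Each fails with probability at most $256/(\rho'^2w)<0.001$. For any batch in $\mathcal B_0$ and any batch in $\mathcal B_1$, at least $\rho'w/16\ge\sqrt{wk}$ nonzero types occur in the second but not in the first.

Let $\eta^2=1/(3m)$ and $\phi_0(t,\xi)=(\xi,e_t,u)$, where $e_1,\dots,e_w$ are the standard basis vectors, $e_0=0$, and
$$u_a=\begin{cases}\xi,&a=t,\\ \eta\xi,&a\ne t,\end{cases}\qquad a\in[w].$$
These vectors have norm at most $2$. Normalize the $w$ channels of $u$ in a single layer, with $\varepsilon=\eta^2$. Every channel has mean zero. A view whose type is not $a$ then receives, in channel $a$:

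- the value $\xi\eta/\sqrt2$, if type $a$ is absent from the batch;
- a value of magnitude at most $\eta/2$, if type $a$ is present, since the variance is then at least $1/m$.

Compare an output on $\mathcal B_0$ with an output on $\mathcal B_1$. If their inputs differ, the unnormalized coordinates are at distance at least $1$. If their inputs agree, their common type occurs in both batches, so at least $\sqrt{wk}$ other channels differ by at least $\eta/5$. The separation is therefore at least $c\,s_2$, where
$$s_2:=(wk)^{1/4}/\sqrt m.$$

*Combining the constructions.* We have $\omega(k)\le\min\{1,\Lambda(s_1+s_2)\}$. If $\rho'\le1$, choose the better of the deep and wide networks. If $\rho'>1$, then $s_2\le25\sqrt{k/m}\le25s_1$, and the deep network suffices. ∎

*Proof of Theorem 2.* Let $k=mK/n$ and $k_+=\max\{k,1\}$. Apply Lemma 8 at $k_+$, and then Lemma 6. The forced slack is at least $(c/\tau)\,\omega(k_+)\sqrt{k/k_+}=(c/\tau)\Delta(k)$. ∎

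### 3.3 Risk Certificate for Barlow Twins

In Barlow Twins, normalization is part of the loss. Let $f:\mathcal X\to[-1,1]^d$ act on single views, and let $0<\varepsilon\le1$ and $\lambda\ge0$. Form the arrays $u_a=(f_a(x_i))_i$ and $v_b=(f_b(x_i^+))_i$. Standardize each as $\tilde u=(u-\bar u)/\sqrt{\sigma(u)^2+\varepsilon}$. The batch loss is
$$F_f=\sum_a(1-\Sigma_{aa})^2+\lambda\sum_{a\ne b}\Sigma_{ab}^2,\qquad\Sigma_{ab}=\frac1m\sum_i\tilde u_{ia}\tilde v_{ib}.$$
It lies in $[0,4B]$, where $B=d+\lambda d(d-1)$.

**Theorem 3 (optimal rate for Barlow Twins).** *Put*
$$\Delta_{\rm BT}=\min\Big\{1,\sqrt{\min\{m,1/\varepsilon\}\,K/n}\Big\}.$$
*For every prior, with probability at least $1-\delta$, all $Q$ satisfy $|L(Q)-\widehat L_S(Q)|\le CB\Delta_{\rm BT}$. Conversely, for $N\ge1$, $\delta\le1/16$ and $K=\log(eN/\delta)$, there are $N$ encoders that force slack $cB\Delta_{\rm BT}$.*

**Remark 4.** With the common choice $\varepsilon=10^{-5}$, the rate $B\sqrt{mK/n}$ obtained from i.i.d. batches is optimal up to a universal constant whenever $m\le10^5$ and $K\le n/m$.

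*Proof.* *Upper bound.* Fix $a,b$, and let $u,v$ be the corresponding centered arrays, whose entries are bounded by $2$. Suppose that $z,z'$ agree outside $T$, with $q=|T|/m\le1/2$. Put $U=[m]\setminus T$ and
$$\beta_u=\sum_{i\in T}\frac{u_i^2}{m\,\sigma(u)},$$
with $\beta_u=0$ if $\sigma(u)=0$. Define $\beta_v$ likewise.

Let $\tilde u^U$ be the array standardized on $U$ alone. Lemma 1 and the computation (3), applied to $u/2$, give the first of the following bounds, and the second is direct:
$$\|\tilde u-\tilde u^U\|_U\le\frac{C(q+\beta_u)}{\sqrt\varepsilon},\qquad \frac1m\sum_{i\in T}\tilde u_i^2=\frac{\beta_u\sigma(u)}{\sigma(u)^2+\varepsilon}\le\frac{\beta_u}{\sqrt\varepsilon}.$$
The same bounds hold for $v$. All four standardized arrays have $\|\cdot\|_U\le\sqrt2$. Splitting the sum defining $\Sigma_{ab}$ over $U$ and $T$ now yields
$$|\Sigma_{ab}(z)-\Sigma_{ab}(z_U)|\le C(q+\beta_u+\beta_v)/\sqrt\varepsilon,$$
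where $z_U$ is the sub-batch indexed by $U$. The analogous bound holds for $z'$, and $z_U=z'_U$. If $q>1/2$, use $|\Sigma_{ab}(z)-\Sigma_{ab}(z')|\le4q$ instead.

Each of $q,\beta_u,\beta_v$ is linear in $\mathbf 1_T$, with a coefficient vector that depends only on $z$ and has norm at most $2/\sqrt m$. Lemma 4(i) gives
$$\mathbb E|\Sigma_{ab}(Z)-\Sigma_{ab}(Z')|\le C\min\big\{1,\sqrt{k/(m\varepsilon)}\big\}.$$
The loss is $4$-Lipschitz in each diagonal entry and $2\lambda$-Lipschitz in each other entry. Apply Lemma 5 with this minimum as $\omega$ and with $A_0=CB$.

*Lower bound.* Take $w=1$ and $f(t,\xi)=t\xi(1,\dots,1)$. Let $\sigma^2$ be the batch variance of the $t_i\xi_i$, and put $\kappa=\sigma^2/(\sigma^2+\varepsilon)$. Every $\Sigma_{ab}$ equals $-\kappa$, so
$$B\kappa^2\le F_f-d\le3B\kappa.$$

Put $p_*=\max\{\varepsilon,1/m\}$, $p_0=10^{-5}p_*$ and $p_1=p_*/2$. Since $\sigma^2\le\bar t$, under $p_0$ we have
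$$\mathbb E\kappa\le\min\{p_0/\varepsilon,\ mp_0\}=10^{-5}.$$
Under $p_1$, we have $\mathbb E\sigma^2\ge p_1/2$ and $\mathbb E\sigma^4\le\mathbb E\bar t^{\,2}\le3p_1^2$. The Paley–Zygmund inequality gives $\sigma^2\ge p_*/8$, and hence $\kappa\ge1/9$, with probability at least $1/48$.

Thus $f$ is $(2\cdot10^{-4}B,\ Cp_*)$-sensitive. Lemma 6 completes the proof. ∎

## 4 Discussion and Future Work

**Practical networks.** A standard normalization layer with unit scale and $\varepsilon=10^{-5}$ contributes a factor of about $316$ to the gain. This exceeds $\sqrt m$ for the batch sizes used in [2], so the worst-case effective sample size is already $n/m$. A better certificate must use further properties of the trained network or of the data.

**Frozen statistics.** Our results concern the loss computed with batch statistics, as in training. If the statistics are frozen, and are either estimated on independent data or charged to the KL term, the bounded difference argument of [1] applies. It then certifies the loss of the frozen encoder, which is a different quantity.

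**Limitations.** The constants are not intended for numerical use, and we report no experiments. Theorems 1 and 2 match at each fixed temperature, but they differ by a factor of order $e^{2/\tau}$. The lower bounds use dependent views and general Lipschitz maps between layers. We do not know whether shallow ReLU networks with bounded spectral norms exhibit the exponent $1/4$.

## A A Counterexample for the Contrastive Zero-One Risk

Here encoders act on single views. The contrastive zero-one risk is
$$R(f)=\mathbb P\big(f(x)^\top f(x^+)<f(x)^\top f(x')\big),$$
where $x'$ is a view of an independent instance. Its empirical version $\widehat R_S$ averages over in-batch negatives.

Let $\mathrm{kl}^{-1}$ be the upper inverse of the binary relative entropy. Theorem 7 of [1] asserts that, with probability at least $1-\delta$, for all $Q$ and all $\alpha\in(0,1)$,
$$R(Q)\le\mathrm{kl}^{-1}\!\left(\widehat R_S(Q)+\gamma+(\tfrac\delta2)^{\frac{1-\alpha}\alpha},\ \frac{\mathrm{KL}(Q\|P)+\log(\sqrt n/\delta)}n\right)+\gamma+(\tfrac\delta2)^{\frac1\alpha},\tag{5}$$
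where $\gamma^2=\log(2/\delta)/(2(m-1)\alpha)$.

**Proposition 1.** *Let $m=1024$ and $\delta=0.04$, and let $n$ be any multiple of $m$. There are a data distribution with conditionally independent views and a data-free prior for which (5) fails with probability at least $0.99$.*

*Proof.* Let $N$ be large and even. An instance $j$ is uniform on $[N]$, and each view is $(j,a)$ with an independent uniform $a\in[N]$.

For $H\subset[N]$ of size $N/2$, define a matrix $A_H$ indexed by views. Its entry at $((j,a),(j',a'))$ is $0$ if $j=j'$. Otherwise the entry is $1$ if $H$ meets $\{j,j'\}$, and $-1$ if it does not. The matrix $\mathrm{Id}+A_H/N^2$ is diagonally dominant, so it is the Gram matrix of unit vectors $f_H(j,a)$.

Let $P$ be uniform over $H$, and let $Q$ be $P$ conditioned on $H$ containing no sampled instance. As $N\to\infty$, the sampled instances are distinct with probability tending to $1$. On that event,
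$$\widehat R_S(Q)=0,\qquad\mathrm{KL}(Q\|P)\to n\log2,\qquad R(Q)\to3/4.$$

Take $\alpha=0.4$, so that $\gamma<0.0692$. For large $N$, the two arguments of $\mathrm{kl}^{-1}$ are below $0.0721$ and $0.70$. Since $\mathrm{kl}(0.0721\|0.65)>0.74$, the right side of (5) is below $0.72$. ∎

The gap in [1] is that its Lemma 8 is proved for a fixed $Q$ and then used for data-dependent $Q$. The proof of its Theorem 4 uses the same step, but its bounded difference certificates do not.

The chromatic PAC-Bayes bound [17] has $n/2$ in place of $n$ in this setting. On the example above, it gives $3/4+o(1)$ as $n\to\infty$. Its factor $2$ therefore cannot be reduced.
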